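# Cover's count is the price of a convex optimality certificate in 0-1 loss classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The 0-1 loss classification problem can be solved exactly by enumerating dichotomies. For $N$ points in $\mathbb R^D$ and hypersurfaces of degree $K$ there are $O(N^G)$ of them, where $G=\binom{D+K}{D}-1$. In the linear case $G=D$. Convex relaxation, dynamic programming and branch-and-bound are all meant to avoid this enumeration.

We prove, with no complexity assumption, that in the worst case they save at most a polylogarithmic factor. For all fixed $D\ge2$ and $K\ge1$ we construct datasets in general position on which every exact linear or semidefinite relaxation has size $N^G/(\log N)^{O(1)}$. The same bound holds for the total size of the relaxations at the leaves of a branch-and-bound tree. The tree may be chosen with full knowledge of the labels, and all valid cuts of small integer weight may be added for free. In contrast, size $O(NK)$ suffices when $D=1$.

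The method also gives the exact exponent for neural networks. For $M\ge3$ hidden tanh units, the worst-case size of the smallest exact relaxation is $N^{M(D+2)}$, up to polylogarithmic factors.

## 1 Introduction

When a simple classifier is chosen so that people can inspect it, one also wants to know that no classifier of the same form makes fewer mistakes. Generalization bounds carry such a guarantee from the training set to unseen data (Vapnik, 1999). Minimizing a hinge or logistic loss does not provide it, and minimizing the 0-1 loss is NP-hard when the dimension varies (Ben-David et al., 2003).

Exact methods are of two kinds. The first enumerates. By the theorem of Cover (1965), hypersurfaces of degree at most $K$ induce

$$\mathrm{Cover}(N,G+1)=2\sum_{j=0}^{G}\binom{N-1}{j}=\Theta(N^G),\qquad G=\binom{D+K}{D}-1,$$

dichotomies of $N$ points in general position. The incremental cell enumeration (ICE) algorithm of He and Little (2023) takes $O(N^{G+1})$ time. For $G\ge2$, the whole dual arrangement can be built in $O(N^G)$ time (Edelsbrunner et al., 1986).

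The second kind discards many classifiers at once by bounding their loss from below. It includes mixed-integer programming (MIP) (Brooks, 2011) and branch-and-bound (Nguyen and Sanner, 2013).

He and Little found experimentally that particular solvers of the second kind lose to enumeration. They also identified the growth of the exponent with $D$ and $K$ as the main shortcoming of ICE, and appealed to NP-hardness to suggest that it is unavoidable. But NP-hardness does not determine the exponent, and it says nothing about $K$ when $D$ is fixed. Counting dichotomies does not settle the matter either. On a line there are $\Theta(N^K)$ of them, yet a shortest-path computation of size $O(NK)$ finds the best one. This leaves the following question.

> *Could a better relaxation, or a better search tree, prove optimality at a cost substantially below Cover's count?*

We show that it could not, in any dimension $D\ge2$ and for any degree. Our contributions are as follows.

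- **A tight bound for convex relaxations.** The worst-case size of the smallest exact linear or semidefinite relaxation is $N^G$, up to polylogarithmic factors (Corollary 1). For curves in the plane the exponent is $K(K+3)/2$.
- **The same bound with branching and cuts.** In the worst case, a tree whose leaves use relaxations of size $R$ needs $N^G/((N+R)(\log N)^{O(1)})$ leaves (Theorem 1).
- **An exact exponent for neural networks.** For one-hidden-layer tanh networks with at least three units, the exponent is the number of parameters less one (Theorem 2).

The closest lower bounds for classification are due to Munteanu et al. (2026). For halfspaces, they prove that $\Omega(N^D)$ sidedness queries are necessary. They also derive time bounds from the affine degeneracy and $k$-SUM conjectures. The latter has since been refuted for odd $k$ (Alman and Vassilevska Williams, 2026; Chan et al., 2026). A query bound measures the cost of discovering the geometry of the points, whereas our solver may preprocess the points without limit. Their bounds also do not give the exponent $G$ for hypersurfaces, because the embedded data lie on a $D$-dimensional variety in $\mathbb R^G$. We borrow from their reductions the device of oppositely labelled pairs placed along a few lines. Daniely et al. (2012) prove lower bounds for surrogate losses in the different setting of margin learning. Dey et al. (2021) prove lower bounds on search trees for specific formulations of other problems.

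Our notion of size comes from the theory of extended formulations (Yannakakis, 1991). Lee et al. (2015) proved the first superpolynomial semidefinite lower bounds for explicit polytopes. Exponential bounds are now known for constraint satisfaction and stable set problems (Kothari and Lin, 2026; arXiv:2612.35578). Our Lemma 1 adapts two ideas of Lee et al.: testing against a pseudo-density, and discarding monomials that meet a selected set in many variables. Their general bound loses a factor of about two in the exponent. We need no loss in the exponent, and a conclusion that holds with high probability, so we give a direct proof. To our knowledge, no comparable bound was known for 0-1 loss classification, even for linear programs and $D=2$.

Section 2 develops the theory. Section 3 applies it to the standard exact methods. Section 4 discusses its limits. All proofs for Section 2 are in Appendix A.

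## 2 Theory

### 2.1 Problem definition

Fix points $x_1,\dots,x_N\in\mathbb R^D$. Let $P_w$ be the polynomial of degree at most $K$ with coefficient vector $w\in\mathbb R^{G+1}$. We say that $w$ *realizes* the dichotomy $y\in\{\pm1\}^N$ if $y_nP_w(x_n)>0$ for all $n$. Write $Y(C)$ for the dichotomies realized by vectors in a set $C$, and $Y$ for all realized dichotomies. For labels $l\in\{\pm1\}^N$, put

$$E_{0\text{-}1}(y,l)=\tfrac12(N-l\cdot y)\quad(y\in\mathbb R^N),\qquad E^*(l)=\min_{y\in Y}E_{0\text{-}1}(y,l).$$

The points are in *general position* if any $D+1$ of them are affinely independent, and any $G+1$ of them have linearly independent vectors of monomials of degree at most $K$. In that case $|Y|=\mathrm{Cover}(N,G+1)\le2N^G$.

Constants may depend on the family of classifiers, but not on $N$. We write $[m]=\{1,\dots,m\}$.

**Definition 1.** *Relaxation.* A set $Q\subseteq\mathbb R^N$ has *size at most* $R$, for an integer $R\ge1$, if

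$$Q=\{y:\ \text{there is }u\text{ with }(y,u)\in\mathcal A\text{ and }\mathcal L(y,u)\succeq0\}.$$

Here $\mathcal A$ is an affine subspace, and $\mathcal L$ is an affine map to symmetric $R\times R$ matrices. The set $Q$ is a *relaxation* if $Y\subseteq Q$. It is *exact* if also $\inf_{y\in Q}E_{0\text{-}1}(y,l)=E^*(l)$ for every $l$.

A linear program with $R$ inequalities is the diagonal case. Auxiliary variables, equations and the work needed to find $Q$ are not charged. Taking convex combinations of all dichotomies gives an exact linear relaxation of size $|Y|$.

**Definition 2.** *Bounding scheme.* A bounding scheme assigns to each convex set $C$ of parameter vectors an integer $R(C)\ge1$ and a set $Q(C)\supseteq Y(C)$ of size at most $R(C)$. We require that

$$C'\subseteq C\quad\Longrightarrow\quad Q(C')\subseteq Q(C)\ \text{ and }\ R(C')\le R(C).$$

The scheme may depend arbitrarily on the points, but not on the labels.

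A *cut of weight at most $s$* for $C$ is an inequality $\alpha_0+\alpha\cdot y\ge0$ that holds on $Y(C)$ and has integer coefficients with $\sum_{n=0}^N|\alpha_n|\le s$. Let $Q_s(C)$ be the intersection of $Q(C)$ with all such cuts.

**Definition 3.** *Certificate.* Fix a scheme and an integer $s\ge1$. A certificate for $l$ is a list of convex sets $C_1,\dots,C_r$, called *leaves*, with two properties. Their union contains every $w$ that realizes a dichotomy, and

$$E_{0\text{-}1}(y,l)\ge E^*(l)-1\qquad\text{for all }j\text{ and all }y\in Q_s(C_j).$$

Its *cost* is $\sum_j(N+R(C_j))$.

The leaves may depend on $l$. The slack of one allows a solver to round its bounds up to integers. Each leaf is charged for its $N$ prediction variables and its relaxation, but not for its cuts. Definitions 1–3 apply equally to any parametrized family of functions $P_w$.

### 2.2 Designs and signed mixtures

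To defeat a small relaxation, we find a feasible point whose loss is too low. This point will be an affine combination of dichotomies in which some weights are negative.

**Definition 4.** *Design.* For $k\ge G\ge1$, a $(k,G)$-design is a family $H$ of $k$-element subsets of a finite set $\Omega$, any two of which share fewer than $G$ elements.

Such families are familiar from monotone circuit bounds and pseudorandomness (Alon and Boppana, 1987; Nisan and Wigderson, 1994). Let $\sigma$ be uniform in $\{\pm1\}^\Omega$, and put

$$\chi_S=\prod_{e\in S}\sigma_e,\qquad f_h=\sum_{e\in h}\sigma_e.$$

Polynomials in $\sigma$ are taken to be multilinear. Call a polynomial *$h$-light* if each of its monomials has fewer than $G$ variables from $h$.

**Lemma 1.** *Let $H$ be a $(k,G)$-design. For each $h\in H$, let $p_h$ be a polynomial of degree at most $2G$ with $|p_h|\le b$, such that $\mathbb E[p_hg^2]\ge0$ for all $h$-light $g$. Let $B_h$ be fixed $R\times R$ matrices with $0\preceq B_h\preceq\beta I$ and $\sum_hB_h\preceq I$. Suppose that $0<\varepsilon\le b$, that $q\ge1$ is an integer, and that*

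$$\beta\le\frac{\varepsilon^2}{16b^2(2Gq)^G}.$$

*Then $\sum_hp_hB_h\succeq-\varepsilon I$, except with probability at most $(4bR/\varepsilon)\,e^{-q\varepsilon/(2b)}$.*

The next lemma uses this to build the weights. They pass every test that a small relaxation can impose. They also make it appear that almost all signs in some $h$ are positive.

**Lemma 2.** Signed mixture lemma. *For each $G$ there is a constant $c$ with the following property. Let $H$ be a $(k,G)$-design, let $R,J,s$ be positive integers, and let $0<\delta<1$. Fix positive semidefinite $R\times R$ matrices $Z_h$, $h\in H$. Fix a set $\mathcal G$ of at most $J$ functions $H\to\{0,\dots,s\}$ whose span has dimension at most $R$. Suppose that*

$$|H|\ge R\,\bigl(k+s+\ln(RJ/\delta)\bigr)^c.$$

*Then, with probability at least $1-\delta$ over $\sigma$, there are real weights $\nu_h$ such that*

$$\sum_h\nu_h=1,\qquad\sum_h\nu_hZ_h\succeq0,\qquad\sum_h\nu_hg(h)\ge0\ \ (g\in\mathcal G),\qquad\sum_h\nu_hf_h\ge k-2G.$$

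### 2.3 Paired datasets and branching

Suppose that the points are arranged in pairs $(x_e^-,x_e^+)$, $e\in\Omega$. A dichotomy *splits* a pair if it gives the two points different signs.

**Definition 5.** *Paired datasets.* A family of classifiers has *paired datasets of order $G$* if there is a constant $c_0\ge1$ for which the following holds. For every $k\ge G$ and every even $N\ge c_0k^{c_0}$, there is a dataset of $N/2$ pairs satisfying (P1) and (P2), where $m=\lceil N/(c_0k^{c_0})\rceil$.

- **(P1)** $|Y|\le c_0N^G$, and every $y\in Y$ splits at most $c_0k$ pairs.
- **(P2)** There are an affine map $a\mapsto w_a$ on $\mathbb R^G$ and a $(k,G)$-design of distinct sets $h_a$, $a\in[m]^G$. For each $a\in[m]^G$, the vector $w_a$ realizes a dichotomy $y_a$ that splits exactly the pairs $e\in h_a$, and gives each such $x_e^+$ the sign $+1$.

The *random labelling* gives $x_e^\pm$ the label $\pm\sigma_e$. An unsplit pair then contributes exactly one error, so

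$$E_{0\text{-}1}(y_a,l)=N/2-f_{h_a}.\tag{1}$$

Lemma 2 concerns a relaxation fixed before the labels are drawn, whereas the leaves are chosen afterwards. The next lemma lets us replace arbitrary leaves by members of a fixed list of polynomial length.

**Lemma 3.** *Every finite nonempty $A\subset\mathbb Z^G$ contains points $a_0,\dots,a_G$, not necessarily distinct, whose convex hull has at least $|A|/(G+2)^G$ integer points.*

**Lemma 4.** *Suppose that a family has paired datasets of order $G$. There is a constant $c$ such that, for every sufficiently large even $N$, one of these datasets of $N$ points has the following property. For every bounding scheme and every $s\ge1$, with probability at least $1-1/N$ over the random labelling, all certificates have cost at least $N^G/(s\ln N)^c$.*

### 2.4 Linear and polynomial hypersurface classification

It remains to expose $G$ degrees of freedom using points in only $D$ dimensions. We perturb the hypersurface $x_D=x_1^K$. This hypersurface contains a curve on which the $G$ monomials other than $x_1^K$ become distinct powers of one variable. We place the data on $k$ short arcs that cross the hypersurface at points of this curve. Descartes' rule of signs then gives the design property.

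**Lemma 5.** *For $D\ge2$ and $K\ge1$, polynomials of degree at most $K$ have paired datasets of order $G=\binom{D+K}{D}-1$. The points can be chosen rational and in general position.*

Lemmas 4 and 5 together give the main result.

**Theorem 1.** Certificate complexity theorem. *Fix $D\ge2$ and $K\ge1$, and let $G=\binom{D+K}{D}-1$. There is a constant $c$ such that, for every sufficiently large even $N$, there are $N$ points in general position in $\mathbb Q^D$ and a distribution on their labels with the following property. For every bounding scheme and every $s\ge1$, with probability at least $1-1/N$, every certificate has cost at least*

$$\frac{N^G}{(s\ln N)^c}.$$

**Corollary 1.** *For $D\ge2$, the smallest exact relaxation for these datasets, whether linear or semidefinite, has size between $N^G/(\ln N)^{O(1)}$ and $\mathrm{Cover}(N,G+1)$. The lower bound also holds if an additive error of one is allowed. For $D=1$, every set of $N$ distinct points has an exact linear relaxation of size $O(NK)$.*

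### 2.5 Neural network classification

Definition 5 does not require $P_w$ to be linear in $w$. Consider the networks

$$P_w(x)=v_0+\sum_{j=1}^Mv_j\tanh A_j(x),\tag{2}$$

where the $A_j$ are affine functions on $\mathbb R^D$. They have $M(D+2)+1$ parameters. One of these is redundant, because positive scaling does not change a classifier.

**Lemma 6.** *For $D\ge2$ and $M\ge3$, the networks (2) have paired datasets of order $W=M(D+2)$. They realize $O(N^W)$ dichotomies on every dataset.*

**Theorem 2.** Network relaxation theorem. *Fix $D\ge2$ and $M\ge3$. For the networks (2), every dataset has an exact linear relaxation of size $O(N^{M(D+2)})$. For every sufficiently large even $N$, there is a dataset on which every exact semidefinite relaxation has size at least $N^{M(D+2)}/(\ln N)^{O(1)}$.*

## 3 Consequences for exact methods

We return to polynomials, with $D\ge2$.

**Mixed-integer programming.** Start with any relaxation of size $R$ and branch on the predictions $y_n$. Each leaf corresponds to a convex set of coefficient vectors, given by the signs fixed on its path. Define $Q(C)$ by adding to the root relaxation every equation $y_n=\pm1$ that holds throughout $Y(C)$, and put $R(C)=R$. This is a bounding scheme, and it is at least as strong as the solver's bounds. A completed search tree is therefore a certificate. On the instances of Theorem 1 it has, with high probability, at least

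$$\frac{N^G}{(N+R)(\ln N)^{O(1)}}$$

leaves. This holds for every branching rule, even if an optimal classifier is known from the start.

The usual big-M formulation, with $\mu$ large enough to admit every dichotomy, uses a subset of the $4N$ inequalities

$$\pm P_w(x_n)\ge1-\mu(1\mp y_n),\qquad-1\le y_n\le1.$$

It therefore needs $N^{G-1}/(\ln N)^{O(1)}$ leaves.

A standard strengthening requires at least one error in each minimal inseparable subset (Codato and Fischetti, 2006). Such a subset has at most $G+2$ points, by Carathéodory's theorem, so the cut has weight at most $2G+2$. The lower bound is unchanged if all these cuts are added at every node.

**Dynamic programming.** Martin et al. (1990) show that a dynamic program in their acyclic hypergraph model has an exact linear formulation with one nonnegative variable per transition. Consider such a program whose solutions encode the dichotomies, and in which the labels enter only through the additive loss. By Corollary 1, it needs $N^G/(\ln N)^{O(1)}$ transitions in the worst case.

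**Approximate bounds.** Suppose that a relaxation need only be accurate to within $\epsilon N$. Take the dataset of Theorem 1 whose size is the largest even integer at most $1/\epsilon$, and repeat all its points equally often. Equating the coordinates of the copies gives a relaxation for the original points with error at most one. Hence size $\epsilon^{-G}/(\ln(1/\epsilon))^{O(1)}$ is necessary, for arbitrarily large $N$.

Conversely, the packing lemma (Matoušek, 1999) gives $O(\epsilon^{-G})$ dichotomies such that every dichotomy is within Hamming distance $\epsilon N/2$ of one of them. Adding an $\ell_1$ ball of radius $\epsilon N$ to their convex hull gives a relaxation of size $O(N+\epsilon^{-G})$ and error at most $\epsilon N/2$. The exponent is again exact.

## 4 Summary, discussion and future work

In dimension at least two, Cover's function gives the worst-case cost of certifying an optimal classifier by convex relaxation and branching, up to polylogarithmic factors. Within this class of methods, the full dependence on both dimension and degree is necessary.

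The result is not a lower bound for arbitrary algorithms. It does not cover dense cuts derived from the labels, branching on general linear forms in the predictions, or heuristics that find a good classifier without certifying it. The hard datasets are highly clustered, and the power of the logarithm grows with $G$. It would be useful to know the certificate cost for data drawn from a fixed smooth distribution, and whether the logarithmic loss can be removed.

## Appendix A. Proofs

### Proof of Lemma 1

Put $F=\sum_hp_hB_h$, so that $-bI\preceq F\preceq bI$. Define

$$X=(I-F/b)^q=\sum_S\widehat X_S\,\chi_S,\qquad z=\mathbb E\operatorname{Tr}X^2=\sum_S\|\widehat X_S\|_{\mathrm F}^2.$$

Only sets with $|S|\le2Gq$ occur. For each $h$, write $X=X_h^-+X_h^+$, where $X_h^+$ consists of the terms with $|S\cap h|\ge G$. For a matrix polynomial $V$, put $\|V\|_h^2=\mathbb E\|B_h^{1/2}V\|_{\mathrm F}^2$.

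Parseval's identity gives $\|X_h^-\|_h\le\|X\|_h$. The condition $\sum_hB_h\preceq I$ gives $\sum_h\|X\|_h^2\le z$. Each $G$-element subset of $S$ lies in at most one member of $H$, so

$$\sum_h\|X_h^+\|_h^2\le\beta\sum_S\binom{|S|}{G}\|\widehat X_S\|_{\mathrm F}^2\le\beta(2Gq)^Gz\le\frac{\varepsilon^2z}{16b^2}.$$

The entries of $B_h^{1/2}X_h^-$ are $h$-light, so $\mathbb E\bigl[p_h\|B_h^{1/2}X_h^-\|_{\mathrm F}^2\bigr]\ge0$. Consequently

$$\mathbb E\bigl[p_h\|B_h^{1/2}X\|_{\mathrm F}^2\bigr]\ge\mathbb E\bigl[p_h\langle B_h^{1/2}X_h^+,\,B_h^{1/2}(X+X_h^-)\rangle\bigr]\ge-2b\,\|X_h^+\|_h\|X\|_h.$$

Summing over $h$ and applying Cauchy–Schwarz gives $\mathbb E\operatorname{Tr}(FX^2)\ge-\varepsilon z/2$. In terms of the eigenvalues $\lambda_i$ of $F$, this says

$$\mathbb E\sum_{i=1}^R(\lambda_i+\varepsilon/2)(1-\lambda_i/b)^{2q}\ge0.$$

Every summand is at most $2b(1+\varepsilon/(2b))^{2q}$. A summand with $\lambda_i<-\varepsilon$ is at most $-(\varepsilon/2)(1+\varepsilon/b)^{2q}$. Hence

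$$\Pr\bigl[\min_i\lambda_i<-\varepsilon\bigr]\le\frac{4bR}{\varepsilon}\left(\frac{1+\varepsilon/(2b)}{1+\varepsilon/b}\right)^{2q}.$$

Since $\varepsilon\le b$, the ratio in parentheses is at most $1-\varepsilon/(4b)$. ∎

### Proof of Lemma 2

Set

$$b=(k+1)^{2G},\qquad\varepsilon=\frac1{4k},\qquad\kappa=64k^3b^2\ln\frac4\delta,$$

$$q=\left\lceil\frac{2b}{\varepsilon}\ln\frac{16bR(J+1)}{\varepsilon\delta}\right\rceil,\qquad\beta=\frac{\varepsilon^2}{16b^2s(2Gq)^G}.$$

Both $\kappa$ and $1/\beta$ are bounded by a power of $k+s+\ln(RJ/\delta)$ that depends only on $G$. Choose $c$ so that the hypothesis implies $|H|\ge4R\kappa^G/\beta$.

*Step 1: a spread subfamily.* We use a standard argument, as in Alweiss et al. (2021). Start with $T=\emptyset$ and $H_1=H$. While some $e\notin T$ belongs to more than $|H_1|/\kappa$ members of $H_1$, add $e$ to $T$ and keep only those members.

At most one member contains $G$ given elements, and $|H|>\kappa^G$. The process therefore stops with $|T|\le G-1$ and $|H_1|\ge|H|/\kappa^G\ge4R/\beta$.

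*Step 2: normalization.* Choose vectors $\phi_h\in\mathbb R^R$ such that each $g\in\mathcal G$ is a linear function of $\phi_h$. Put

$$Z_h'=Z_h\oplus\phi_h\phi_h^{\mathsf T},\qquad\Sigma=\sum_{h\in H_1}Z_h'.$$

For $h\in H_1$, the range of $Z_h'$ lies in the range of $\Sigma$. On that range define $B_h=\Sigma^{-1/2}Z_h'\Sigma^{-1/2}$. These matrices sum to the identity, of order at most $2R$. By Markov's inequality, the family

$$H_2=\{h\in H_1:\operatorname{Tr}B_h\le4R/|H_1|\}$$

contains at least half of $H_1$.

For $h\in H_2$ we have $B_h\preceq\beta I$, that is, $Z_h'\preceq\beta\Sigma$. For $g\in\mathcal G$, write $m_g=\sum_{h\in H_1}g(h)$. The second block of this matrix inequality gives

$$g(h)\le g(h)^2\le\beta\sum_{h'\in H_1}g(h')^2\le\beta s\,m_g\qquad(h\in H_2).\tag{3}$$

Nothing chosen so far depends on $\sigma$.

*Step 3: positivity.* For $h\in H_2$, let

$$p_h=\sum_{S\subseteq h\setminus T,\ |S|\le2G}\chi_S.$$

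Then $|p_h|\le b$. Suppose that a polynomial $\pi$ has degree at most $2G$ in the variables of $h\setminus T$. Averaging $p_h\pi$ over these variables gives $\pi$ with all of them set to $+1$. In particular, $p_h$ has nonnegative expectation against the square of every $h$-light polynomial.

Define $u_h=\varepsilon+p_h$ on $H_2$, $u_h=\varepsilon$ on $H_1\setminus H_2$, and $u_h=0$ elsewhere.

Apply Lemma 1 to the matrices $B_h$, $h\in H_2$. For each $g$ with $m_g>0$, apply it also to the scalars $g(h)/m_g$, $h\in H_2$, which are at most $\beta s$ by (3). Each application fails with probability at most $\delta/(2(J+1))$. If all succeed, then

$$\sum_hu_hZ_h'\succeq0,\qquad\sum_hu_hg(h)\ge0\quad(g\in\mathcal G).\tag{4}$$

The cases $\Sigma=0$ and $m_g=0$ are trivial.

*Step 4: the objective.* Condition on the signs in $T$, and consider

$$U=\frac1{|H_2|}\sum_{h\in H_2}p_h,\qquad U'=\frac1{|H_2|}\sum_{h\in H_2}p_h\,(f_h-k+2G).$$

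By the averaging rule in Step 3, their means are $1$ and $\sum_{e\in T}\sigma_e-|T|+2G\ge2$, respectively.

For $e\notin T$, let $\theta_e$ be the fraction of $H_2$ that contains $e$. Then $\theta_e\le2/\kappa$ and $\sum_e\theta_e\le k$. Flipping $\sigma_e$ changes either average by at most $4kb\theta_e$. The squares of these bounds sum to at most $32k^3b^2/\kappa$. By McDiarmid's inequality, each average falls more than $1/2$ below its mean with probability at most $\exp(-\kappa/(64k^3b^2))=\delta/4$.

With probability at least $1-\delta$, we therefore have (4), $U\ge1/2$ and $U'\ge3/2$. In that case $\sum_hu_h>0$, and

$$\sum_hu_h(f_h-k+2G)\ge\tfrac32|H_2|-2k\varepsilon|H_1|>0.$$

Take $\nu_h=u_h/\sum_{h'}u_{h'}$. ∎

### Proof of Lemma 3

Let $A'$ be a largest congruence class of $A$ modulo $G+2$, so that $|A'|\ge|A|/(G+2)^G$. Let $d$ be its affine dimension. Choose $a_0,\dots,a_d\in A'$ spanning a simplex of maximum $d$-dimensional volume. By maximality, every $a\in A'$ has barycentric coordinates in $[-1,1]$.

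Put $a_j=a_0$ for $d<j\le G$. For $a\in A'$, the point

$$\frac{a+a_0+\dots+a_G}{G+2}$$

has nonnegative barycentric coordinates. It is integral, because the $G+2$ summands are congruent modulo $G+2$. Different choices of $a$ give different points. ∎

### Proof of Lemma 4

Use the paired dataset with $k=\lceil8c_0(G+2)\ln N\rceil$.

*Step 1: the true optimum.* By (P1), the loss of a fixed dichotomy is $N/2$ minus a sum of at most $c_0k$ independent uniform signs. By Hoeffding's inequality, this sum exceeds $k/2$ with probability at most $e^{-k/(8c_0)}\le N^{-G-2}$. A union bound shows that, except with probability $c_0N^{-2}$,

$$E^*(l)\ge N/2-k/2.\tag{5}$$

*Step 2: one simplex.* Let $\Delta$ be the convex hull of $G+1$ points of $[m]^G$, with repetition allowed. Define

$$C_\Delta=\{w_a:a\in\Delta\},\qquad H_\Delta=\{h_a:a\in\Delta\cap\mathbb Z^G\},\qquad R_\Delta=N+R(C_\Delta).$$

The design property gives $m^G\le N^G$. Hence there are at most $N^{G(G+1)}$ choices of $\Delta$.

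For each integer point $a\in\Delta$ we have $y_a\in Q(C_\Delta)$. Fix a witness $u_a$ as in Definition 1. Let $Z_{h_a}=\mathcal L(y_a,u_a)$, padded with zeros to order $R_\Delta$.

Let $\mathcal G$ consist of the functions $h_a\mapsto\alpha_0+\alpha\cdot y_a$, over all cuts of weight at most $s$ for $C_\Delta$. There are at most $J=(2N+3)^s$ of them. They take values in $\{0,\dots,s\}$, and they span a space of dimension at most $N+1\le R_\Delta$.

Put $\delta=N^{-G(G+1)-2}$ and $L=(s\ln N)^{c_1}$, where $c_1$ is a sufficiently large constant. Call $\Delta$ *large* if $|H_\Delta|\ge LR_\Delta$. For large $\Delta$ we have $R_\Delta\le N^G$, so

$$k+s+\ln(R_\Delta J/\delta)=O(s\ln N).$$

Lemma 2 therefore applies. When its weights exist, the point $y^*=\sum_a\nu_{h_a}y_a$ belongs to $Q_s(C_\Delta)$, with witness $\sum_a\nu_{h_a}u_a$. By (1),

$$E_{0\text{-}1}(y^*,l)\le N/2-k+2G.\tag{6}$$

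For large $N$, with probability at least $1-(c_0+1)N^{-2}\ge1-1/N$, inequality (5) holds and every large $\Delta$ has such a point $y^*$. Since $k>4G+2$, inequalities (5) and (6) then give $E_{0\text{-}1}(y^*,l)<E^*(l)-1$.

*Step 3: all certificates.* Fix such a labelling and any certificate $C_1,\dots,C_r$. The sets $A_j=\{a\in[m]^G:w_a\in C_j\}$ cover $[m]^G$. For each nonempty $A_j$, Lemma 3 gives a simplex $\Delta$ with vertices in $A_j$ and $|H_\Delta|\ge|A_j|/(G+2)^G$.

The map $a\mapsto w_a$ is affine and $C_j$ is convex, so $C_\Delta\subseteq C_j$. Every cut for $C_j$ is then a cut for $C_\Delta$, and hence $Q_s(C_\Delta)\subseteq Q_s(C_j)$. By Definition 3, $\Delta$ cannot be large. Thus

$$|A_j|\le(G+2)^GLR_\Delta\le(G+2)^GL\,(N+R(C_j)).$$

Summing over $j$ shows that the cost is at least $m^G/((G+2)^GL)$. Finally, $m\ge N/(\ln N)^{O(1)}$. ∎

### Proof of Lemma 5 and Theorem 1

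*Step 1: the design.* In this proof and the proof of Lemma 6, $x_1,\dots,x_D$ denote coordinates. Put $\tau=K^2+1$ and $P^\circ=x_D-x_1^K$. Define a curve $\gamma$ by

$$\gamma_j(t)=t^{\tau^{j-1}}\quad(1\le j<D),\qquad\gamma_D(t)=t^K.$$

Then $P^\circ(\gamma(t))=0$.

Let $\mu_1,\dots,\mu_G$ be the monomials of degree at most $K$ other than $x_1^K$. Such a monomial $x^\alpha$ restricts on $\gamma$ to the power of $t$ with exponent

$$(\alpha_1+K\alpha_D)+\sum_{j=2}^{D-1}\alpha_j\tau^{j-1}.$$

This is an expansion in base $\tau$, because $\alpha_1+K\alpha_D\le K^2$. Since $\alpha_1<K$, it determines $\alpha$. The $G$ exponents are therefore distinct and less than $\tau^{D-1}$.

Take $c_0=\max(\tau^{D-1}+1,\,8G)$, and let $k,N,m$ be as in Definition 5. Choose integers $n_1,\dots,n_k\ge\lfloor N/(2k)\rfloor$ with sum $N/2$. Let $\Omega=\{(i,r):i\in[k],\ r\in[n_i]\}$.

For $a\in[m]^G$, put $\Phi_a=\sum_ja_j\mu_j$ and $r_i(a)=\Phi_a(\gamma(i))$. This is an integer, and

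$$1\le r_i(a)\le Gmk^{\tau^{D-1}}\le N/(4k)\le n_i.$$

Set $h_a=\{(i,r_i(a)):i\in[k]\}$. For $a\ne a'$, the polynomial $(\Phi_a-\Phi_{a'})\circ\gamma$ is nonzero and has at most $G$ terms. By Descartes' rule it has fewer than $G$ positive roots. The sets $h_a$ are thus distinct and form a $(k,G)$-design.

*Step 2: the points.* Consider the arcs

$$\xi_i(u)=\gamma(i)+\bigl(u^{K+1},u^{(K+1)^2},\dots,u^{(K+1)^{D-1}},u\bigr),\qquad u>0.$$

Let $P$ be any nonzero polynomial of degree at most $K$, expanded about $\gamma(i)$. Its monomials become distinct powers of $u$ on $\xi_i$. So $P\circ\xi_i$ is nonzero and has at most $G+1$ terms, and therefore

$$P\circ\xi_i\ \text{ has at most }G\text{ positive roots.}\tag{7}$$

For $\eta>0$, let $w_a$ be the coefficient vector of $P^\circ-\eta\Phi_a$. This is an affine function of $a$. Since $P^\circ(\xi_i(u))=u+O(u^2)$, we have

$$P_{w_a}(\xi_i(\eta v))=\eta\,(v-r_i(a))+O(\eta^2)\qquad\text{as }\eta\to0.$$

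For fixed $k$ and $N$, this holds uniformly over $i\in[k]$, $a\in[m]^G$ and $0\le v\le N$. Fix a rational $\eta$ so small that the left side has the sign of $v-r_i(a)$ whenever $|v-r_i(a)|\ge1/8$.

For $e=(i,r)$, let $x_e^\pm=\xi_i(\eta v_e^\pm)$, with rational $v_e^\pm\in r\pm[1/8,3/8]$. Every such choice gives (P2).

*Step 3: general position and (P1).* Choose the points one at a time. For each set of at most $G$ earlier points, fix a nonzero polynomial of degree at most $K$ vanishing on it. For each set of at most $D$ earlier points, fix a nonzero affine function vanishing on it. Choose the new point outside all their zero sets. By (7), this excludes only finitely many values of $v_e^\pm$. The resulting dataset is in general position, so $|Y|\le2N^G$.

The pairs on one arc occupy disjoint parameter intervals. If $P_w$ splits a pair, then $P_w\circ\xi_i$ has a root in that interval. By (7), a dichotomy splits at most $Gk$ pairs. This proves (P1), and with it Lemma 5. Theorem 1 now follows from Lemma 4. ∎

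### Proof of Corollary 1

Let $Q$ be a relaxation of size $R$ with additive error at most one. Use the constant scheme $Q(C)=Q$, $R(C)=R$, with $s=1$. The whole parameter space is then a certificate of cost $N+R$ for every labelling. Since $G\ge2$, Theorem 1 gives $R\ge N^G/(\ln N)^{O(1)}$. The convex hull of $Y$ gives the upper bound.

For $D=1$, sort the points. The dichotomies are exactly the sign sequences with at most $K$ changes. They correspond to the source-to-sink paths of an acyclic graph whose states record the position, the current sign and the number of changes so far. This graph has $O(NK)$ arcs, and its unit-flow polytope projects onto the convex hull of $Y$. ∎

### Proof of Lemma 6 and Theorem 2

*Step 1: counting.* The networks (2) are definable in the real exponential field, which is o-minimal (Wilkie, 1996). We use two standard consequences.

First, the set $\{P_w>0\}$ meets each line in a number of intervals that is bounded uniformly in $w$ and in the line. Second, a definable family with $W$ real parameters cuts out $O(N^W)$ subsets of any $N$-point set (Aschenbrenner et al., 2016).

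Every dichotomy can be realized with $v_0=\pm1$, by perturbing and scaling. This leaves $W$ parameters, so $|Y|=O(N^W)$. Property (P1) therefore holds whenever the pairs are the endpoints of disjoint segments on $k$ lines.

*Step 2: a base network.* Choose positive $\omega_1,\dots,\omega_{M-1}$ that are linearly independent over $\mathbb Q$. Put

$$T_j=\tanh(\omega_jx_1),\qquad g=\lambda\sum_{j<M}T_j,\qquad P_{w^\circ}=\tanh x_D-g(x_1).$$

The meromorphic function $\sum_jT_j$ has a pole at $\sqrt{-1}\,\pi/(2\max_j\omega_j)$, so it takes all sufficiently large values. Fix $\lambda>0$ so small that $|g|<1$ on $\mathbb R$ and $g=1$ at some complex point. At that point, $g'/(1-g^2)$ has a nonzero residue. It follows that $\operatorname{artanh}g$ is not the restriction of a meromorphic function on $\mathbb C$.

The decision boundary of $P_{w^\circ}$ is the graph $x_D=\operatorname{artanh}g(x_1)$ over $\mathbb R^{D-1}$. Hold $v_M=1$ fixed and differentiate with respect to the other $W$ parameters. On the boundary, and up to nonzero constant factors, the derivatives are

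$$1,\qquad T_j,\qquad x_i(1-T_j^2),\qquad x_i(1-g^2)\qquad(j<M,\ \ 0\le i\le D,\ \ x_0=1).$$

We claim that these functions are linearly independent on the boundary. A relation among them has the form

$$\alpha_0+\sum_{j<M}\alpha_jT_j+\sum_{j<M}L_j(x)(1-T_j^2)+L_M(x)(1-g^2)=0,\tag{8}$$

with affine functions $L_j$. The functions $x_1,\dots,x_{D-1},T_1,\dots,T_{M-1}$ are algebraically independent. Indeed, $T_j$ is a Möbius function of $e^{2\omega_jx_1}$, and the functions $x_1^re^{\theta x_1}$ are linearly independent for distinct pairs $(r,\theta)$.

Write the left side of (8) as $U+x_DV$. Here $U$ is a polynomial in these independent functions, and $V$ is a polynomial in the $T_j$ alone. If $V\ne0$, then setting $x_2=\dots=x_{D-1}=0$ makes $\operatorname{artanh}g=-U/V$ meromorphic, which is impossible. So $V=0$, and then $U=0$.

Thus (8) is a formal polynomial identity in $x$ and the $T_j$. Since $M\ge3$, we may compare coefficients of $T_1T_2$, which gives $L_M=0$. The coefficients of $T_j^2$ then give $L_j=0$. Finally all $\alpha_j$ vanish. This proves the claim.

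*Step 3: the design.* On the boundary, let $\psi\in\mathbb R^W$ be the vector of these parameter derivatives multiplied by $-1/(1-g^2)$. By the claim, there are $W$ boundary points at which the vectors $\psi$ are independent. Interpolate their projections to $\mathbb R^{D-1}$ by a polynomial curve, and lift it to an analytic curve $\gamma(t)$ in the boundary.

The coordinates of $\psi(\gamma(t))$ are linearly independent analytic functions, so their Wronskian is nonzero somewhere. By taking divided differences, we find a short compact interval on which

$$\bigl|\det\bigl(\psi(\gamma(t_1)),\dots,\psi(\gamma(t_W))\bigr)\bigr|\ge c_2\prod_{i<j}|t_i-t_j|$$

for a constant $c_2>0$.

Take $k\ge W$ equally spaced values $t_i$ in this interval, and write $\psi_i=\psi(\gamma(t_i))$. These vectors are distinct and uniformly bounded. By Cramer's rule, there is a number $\rho=c_3k^{-W^2}$, with $c_3>0$ constant, such that

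$$\#\{i:|a\cdot\psi_i|<\rho\}<W\qquad\text{for every nonzero }a\in\mathbb Z^W.\tag{9}$$

Let $m$ be as in Definition 5, and choose integers $n_i\ge\lfloor N/(2k)\rfloor$ with sum $N/2$. For each $i$, choose $n_i$ consecutive open intervals of length $\rho$ that together contain all the numbers $a\cdot\psi_i$, $a\in[m]^W$. This is possible when $c_0$ is large enough, because these numbers are $O(m)$ and a small shift keeps them off the endpoints.

Each interval will index one pair. Let $h_a$ consist of the intervals containing $a\cdot\psi_i$, one for each $i$. By (9), the sets $h_a$ are distinct and form a $(k,W)$-design.

*Step 4: the points.* In each interval $e$ belonging to the index $i$, choose $z_e^-<z_e^+$ that strictly enclose all numbers $a\cdot\psi_i$ lying in it. Put

$$x_e^\pm=\gamma(t_i)+\eta z_e^\pm\mathbf e_D,\qquad w_a=w^\circ+\eta a,$$

where $\mathbf e_D$ is the last coordinate vector and $a$ perturbs the $W$ free parameters. Taylor expansion gives

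$$P_{w_a}\bigl(\gamma(t_i)+\eta z\,\mathbf e_D\bigr)=\eta\,(1-g^2)\,(z-a\cdot\psi_i)+O(\eta^2),$$

with $g$ evaluated at the first coordinate of $\gamma(t_i)$. For small enough $\eta>0$ this gives (P2). The pairs are the endpoints of disjoint segments on $k$ lines, so (P1) holds by Step 1. This proves Lemma 6.

The upper bound in Theorem 2 is given by the convex hull of $Y$. The lower bound follows from Lemma 4 applied to a constant scheme, as in the proof of Corollary 1. ∎
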